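# THE LIMITS OF CAUSAL DISCOVERY FROM DIVERSE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observational datasets from different domains can share causal mechanisms even though their graphs differ. We determine how much such data can reveal when the learner knows neither the graphs nor which mechanisms changed, and assumes only faithfulness of conditional independences and pairwise invariances. For every causal diagram with latent confounders, we give an explicit class of diagrams that these constraints cannot exclude, whatever domains are observed. We show that suitable domains exclude every other diagram. The class is a singleton exactly when the diagram is *arid*, which is also the condition for global identifiability of linear Gaussian models. We then characterize the causal effects that can be learned. They include every effect that do-calculus identifies from the true diagram, and some that it does not. For the remaining effects, we construct faithful models with identical distributions and different answers. Finally, $O(n^2)$ domains suffice to identify an arid diagram on $n$ variables, and $\Omega(n^2/\log n)$ can be necessary.

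## 1 Introduction

Hospitals, laboratories and regions often record the same variables under different rules. A treatment may follow a test result at one site and ignore it at another, while the biology is common to both. Anonymous (2027) formalized this situation as *causal discovery from diverse data*. Each domain has its own acyclic graph with latent confounders, some mechanisms are shared, and the learner is not told which. That paper asks how much causal knowledge such data contain. Its algorithm, Diverse-FCI, orients additional edges of each domain's maximal ancestral graph (MAG). How large the gain from diversity can be is left open.

The gain can go well beyond orienting a MAG. Consider the front-door graph $x\to m\to y$, $x\leftrightarrow y$. Its MAG has an edge between $x$ and $y$, which no orientation rule removes. If all domains have this graph, then adding $x\to y$ everywhere changes no conditional independence (CI) and no invariance. These tests therefore cannot verify the main front-door assumption. Now let the graphs differ:

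| Domain | Graph | Mechanisms shared with domain 0 |
|---|---|---|
| 0 | $x\to m\to y,\ x\leftrightarrow y$ | $x,m,y$ |
| 1 | $m\to y,\ x\leftrightarrow y$ | $x,y$ |
| 2 | $m\to y$ | $y$ |

No conditional distribution of $y$ is invariant between domains 0 and 2. However, $P^0(y\mid x,m)=P^1(y\mid x,m)$ and $P^1(y\mid m)=P^2(y\mid m)$. Under faithfulness, $y$ thus has one mechanism in all three domains. Since $x$ and $y$ are independent in domain 2, this mechanism does not take $x$ as an argument. We have excluded $x\to y$ in domain 0.

The principle is that sharing a mechanism is transitive, while having an invariant conditional is not. Chains of domains can therefore establish facts that no pair establishes. There is also an obstruction. In the graph $x\to y$, $x\leftrightarrow y$, every change at $x$ looks like a change at $y$, so no chain separates the two mechanisms. We show that a generalization of this obstruction is the only one.

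Our main contributions are:

- We find the exact limit of the equivalence class of a diagram over all collections of domains, with arbitrary edge additions, deletions, reversals and changes of confounding (Theorem 4.3). We give a sound algorithm that attains this limit (Theorem 5.2).
- We characterize the causal effects that can be learned from diverse data. The converse applies to every method that assumes only inv-faithfulness (Theorem 6.2).
- We determine, up to a logarithmic factor, the worst-case number of domains needed to identify a diagram (Theorem 7.1).

## 2 Background and Related Work

**Mixed graphs:** An acyclic directed mixed graph (ADMG) $H$ has directed and bidirected edges, possibly both between the same pair. Every vertex is its own ancestor. A set is *connected* if the bidirected edges inside it connect it, and a *district* is a maximal connected set. Put $\mathrm{cl}(C)=C\cup\mathrm{pa}(C)$. The *moral graph* of $H$ joins two vertices if both lie in $\mathrm{cl}(D)$ for some district $D$. Sets $Y,Z$ are m-separated given $W$ if and only if $W$ separates them in the moral graph of $H[\mathrm{An}(Y\cup Z\cup W)]$ (Richardson, 2003).

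An *inducing path* is a path whose interior vertices are colliders and ancestors of an endpoint. A single edge qualifies. Two vertices are m-separated by no set if and only if an inducing path joins them (Verma & Pearl, 1990).

**Causal effects:** Let $Q[C]$ be the probability that the mechanisms of $C$ return given values when their observed arguments are set to given values. It is a function of $\mathrm{cl}(C)$ and factorizes over the districts of $H[C]$ (Tian, 2002).

A *hedge* for $P(Y\mid do(X))$ consists of connected sets $C'\subset C$, with $C'\cap X=\emptyset\ne C\cap X$, and a set of *roots* in $C'$. The roots are ancestors of $Y$ in $H[V\setminus X]$, and in each of $H[C]$ and $H[C']$ every vertex is an ancestor of a root. An effect with a hedge is not identifiable from the graph and its observational distribution (Shpitser & Pearl, 2006).

**Related work:** Equivalence classes with latent variables are known for soft interventions (Kocaoglu et al., 2019), unknown targets (Jaber et al., 2020), multiple environments (Li et al., 2023) and hard interventions (Zhou et al., 2025). Mascaro & Castelletti (2023) allow unknown changes of parent sets without latent variables. The closest work is Anonymous (2027), whose framework we use. These papers describe equivalence for a given collection of domains. We ask what remains unidentified over all collections. Appendix A gives further comparisons and credits the graphical notions we borrow.

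**Notations:** Lower case letters denote vertices, upper case letters denote sets, and $n=|V|$. Equalities of distributions hold for all values. $H[C]$ is the induced subgraph. $H|C$ is the graph on $V$ that keeps only the directed edges pointing into $C$ and the bidirected edges inside $C$.

## 3 Chaining Invariances Across Domains

There are $K$ domains $0,\dots,K-1$ over finite-valued variables $V$. A *model* has mutually independent latent variables with fixed laws. In each domain it assigns each $v\in V$ a *mechanism*, that is, a function with a specified list of observed and latent arguments. A change in a latent law is represented by a new latent variable, so it changes the mechanisms that read it.

The graph $G_i$ has $u\to v$ if $u$ is an argument of $v$ in domain $i$, and $u\leftrightarrow v$ if the two share a latent argument. Each $G_i$ is acyclic and each distribution $P^i$ is positive. No common causal order is assumed. Let $\Delta_{ij}$ be the set of variables whose mechanisms differ between $i$ and $j$.

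**Definition 3.1.** A *tuple* $\mathbf G$ consists of ADMGs $G_i$ and sets $\Delta_{ij}$ such that:

- (S1) for each $v$, the relation $v\notin\Delta_{ij}$ is an equivalence relation on domains;
- (S2) $G_i|(V\setminus\Delta_{ij})=G_j|(V\setminus\Delta_{ij})$.

It *entails* the CIs given by m-separation in each $G_i$. It entails the invariance $P^i(Y\mid W)=P^j(Y\mid W)$ if an added source $F$ with children $\Delta_{ij}$ is m-separated from $Y$ given $W$ in both $G_i$ and $G_j$. Tuples are *inv-Markov equivalent* if they entail the same statements. A model is *inv-faithful* if it satisfies no CI or invariance beyond those its tuple entails.

These are the notions of Anonymous (2027), up to a convention discussed in Appendix C.1.

Every tuple has a *binary model*. It has one mechanism for each vertex and each class in (S1), and one binary latent for each pair of mechanisms joined by a bidirected edge. Each mechanism uses a private uniform latent to implement a freely chosen probability table.

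**Proposition 3.2.** *Every model satisfies the statements entailed by its tuple. The binary model of any tuple is inv-faithful for almost all parameters.*

We study domain 0, an arbitrary domain of interest, and say that $\mathbf G$ *extends* $G$ if $G_0=G$. The diagrams that the tests leave possible are
$$[\mathbf G]_0=\{G'_0:\mathbf G'\text{ is inv-Markov equivalent to }\mathbf G\}.$$

Call domains $i,j$ *$v$-linked* if $P^i(v\mid W)=P^j(v\mid W)$ for some $W$. Let $N_v$ be the set of domains joined to 0 by a chain of $v$-links. Under inv-faithfulness, a link forces $v\notin\Delta_{ij}$. By (S1), $v$ has the same mechanism throughout $N_v$, in every equivalent tuple.

## 4 Limit Equivalence Class

**Definition 4.1 (Core and envelope).** A set $C\ni v$ is *$v$-rooted* in $G$ if it is connected and all its vertices are ancestors of $v$ in $G[C]$. A union of $v$-rooted sets is $v$-rooted. The largest one is the *core* $B(v)$. The graph is *arid* if $B(v)=\{v\}$ for all $v$.

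Put $T(v)=\mathrm{cl}(B(v))$. For $u\ne v$, the *envelope* $G^+$ has
$$u\to v\iff u\in T(v),\qquad u\leftrightarrow v\iff B(u)\cup B(v)\text{ is connected in }G.$$

The envelope contains $G$ and has the same ancestor relation. Unless stated otherwise, cores refer to $G$.

**Definition 4.2.** The *limit class* $\mathcal L(G)$ consists of the graphs $G'$ on $V$ such that:

- (L1) $G'\subseteq G^+$;
- (L2) for every $u\to v$ in $G^+$, the graph $G'|B(v)$ has an inducing path between $u$ and $v$;
- (L3) for every $u\leftrightarrow v$ in $G^+$, the graph $G'|(B(u)\cup B(v))$ has an inducing path between $u$ and $v$.

**Theorem 4.3.** *Let $G$ be any ADMG.*

1. *$\mathcal L(G)\subseteq[\mathbf G]_0$ for every tuple $\mathbf G$ extending $G$.*
2. *Equality holds for some tuple with $O(n^4)$ domains.*
3. *$\mathcal L(G)=\{G\}$ if and only if $G$ is arid.*

Adding edges of $G^+$ preserves (L2) and (L3). Hence diverse data can exclude an edge exactly when it lies outside $G^+$. They can establish an edge $e$ exactly when $G^+-e\notin\mathcal L(G)$. Both conditions can be checked in polynomial time.

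The front-door graph is arid, so it can be identified completely. For the instrument graph $z\to x\to y$, $x\leftrightarrow y$, the envelope adds only $z\to y$. Diverse data can thus verify that the instrument is unconfounded, but never that it has no direct effect.

By Theorem 2 of Drton et al. (2011), the arid graphs are exactly those whose linear Gaussian parametrization is injective. The same condition turns out to govern nonparametric identification of the graph itself.

## 5 Learning the Limit Class

For $v\in C$, take the ancestors of $v$ in $G[C]$, and let $\Phi_v(C)$ be the district of $v$ in the subgraph they induce. Iterating $\Phi_v$ shrinks $V$ to the core. Each iteration will correspond to one link in a chain of domains.

**Definition 5.1.** Let $C,Z$ be disjoint, with $\mathrm{pa}_G(C)\subseteq C\cup Z$. Domain $i$ *exposes* $(C,Z)$, or simply $C$, if $C\cap\Delta_{0i}=\emptyset$ and, in $G_i$, no vertex of $Z$ has a parent or a bidirected edge to $C\cup Z$.

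A tuple *covers* $C_0$ if the following holds for all $v\in C_0$, $t\ge0$ and $u\in V$. With $C=\Phi_v^t(C_0)$ and $Z=(\mathrm{pa}_G(C)\cup\{u\})\setminus C$, the pair $(C,Z)$ is exposed by some domains $j,k$ with $Z\subseteq\Delta_{jk}$. A tuple is *rich* if it covers $V$ and every set $B(u)\cup B(v)$, including $u=v$.

Exposure places no restriction on the mechanisms outside $C\cup Z$. The learner is not told which domains expose which sets.

**Algorithm 1** Learning the Envelope

**Input:** Distributions $P^0,\dots,P^{K-1}$.

**Phase I: Link domains.** Compute $N_v$ for every $v$.

**Phase II: Find clean pairs.** Mark $(u,v)$ *clean in $j$* if, for some domain $k$ and some $Z\ni u$ with $v\notin Z$:

- $P^j(v\mid Z)=P^k(v\mid Z)$ and $P^j(u)\ne P^k(u)$;
- under $P^j$, the variable $u$ is independent of each other member of $Z$.

**Phase III: Delete edges.** Start with all directed and bidirected edges.

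- **Rule 1.** Delete $u\to v$ if some set makes $u,v$ conditionally independent in a domain of $N_v$.
- **Rule 2.** Delete $u\leftrightarrow v$ if $P^i(v\mid W)=P^j(v\mid W)$ for some $W\ni u$, some $i\in N_u\cap N_v$, and some $j$ in which $(u,v)$ is clean.

**Output:** The remaining graph $\widehat G$.

**Theorem 5.2.** *Let the distributions come from an inv-faithful model whose tuple $\mathbf G$ extends $G$. Then $\widehat G$ contains every graph in $[\mathbf G]_0$. If $\mathbf G$ is rich, then $\widehat G=G^+$ and $[\mathbf G]_0=\mathcal L(G)$.*

The same analysis applies to all domains at once. It also says when a mechanism can be shown to be stable.

**Corollary 5.3.** *Let $\mathbf G$ be any tuple.*

1. *It can be enlarged so that the graph of every domain is identified if and only if all its graphs are arid.*
2. *It can be enlarged so that $v\notin\Delta_{ij}$ holds in all equivalent tuples if and only if the cores of $v$ in $G_i$ and $G_j$ both miss $\Delta_{ij}$.*

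## 6 Causal Effects from Diverse Data

We now allow any use of the distributions, including nested Markov and inequality constraints.

**Definition 6.1.** A tuple $\mathbf G$ *determines* $P^0(Y\mid do(X))$ if the following holds for every inv-faithful model with tuple $\mathbf G$: all inv-faithful models with the same $K$ distributions, whatever their graphs, give the same effect.

**Theorem 6.2.** *Let $X,Y$ be disjoint, and let $A$ be the set of ancestors of $Y$ in $G[V\setminus X]$.*

1. *Suppose $B(v)\cap X=\emptyset$ for all $v\in A$. Then every rich tuple extending $G$ that also covers the districts $D$ of $G[A]$ determines the effect. For suitable domains $i_D$,*
$$P^0(Y\mid do(X))=\sum_{A\setminus Y}\prod_D P^{i_D}\big(D\mid \mathrm{pa}_G(D)\setminus D\big).$$
2. *Otherwise no tuple extending $G$ determines the effect. For every such tuple and almost all parameters of its binary model, two inv-faithful models reproduce all $K$ distributions and disagree on the effect.*

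If $B(v)$ meets $X$ for some $v\in A$, then $\{v\}\subset B(v)$ is a hedge. Conversely, a hedge with the single root $v$ lies in $B(v)$. Thus **an effect can be learned from diverse data exactly when it has no hedge with a single root**.

In particular, every effect that is identifiable from the true diagram can be learned without the diagram. The inclusion is strict. The graph $x\to z_1\to y\leftarrow z_2$, $x\leftrightarrow z_2\leftrightarrow z_1$ is arid, but $P(y\mid do(x))$ has a hedge with roots $z_1,z_2$. Here the data can establish that another domain is a valid natural experiment for domain 0.

## 7 Number of Domains

For arid $G$, let $\kappa(G)$ be the least number of domains in a tuple with $[\mathbf G]_0=\{G\}$.

**Theorem 7.1.** *Every arid graph on $n$ vertices has $\kappa(G)=O(n^2)$. Some have $\kappa(G)=\Omega(n^2/\log n)$.*

The lower bound holds even if the domains are chosen with knowledge of $G$ and may change it arbitrarily. It already applies to excluding all non-edges. That task needs only $2n+1$ domains when the sets $\Delta_{ij}$ are disclosed (Appendix C.2).

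When confounding is local, few random domains suffice. Draw the domains independently. In each, independently declare every vertex *kept*, *reset* or *free*, where the first two outcomes each have probability at least $p$. A kept vertex retains its domain-0 mechanism. A reset vertex gets a new mechanism whose only argument is a new latent. Free vertices change arbitrarily, subject to acyclicity.

**Proposition 7.2.** *Suppose $|\mathrm{cl}(D)|\le s$ for every district $D$ of $G$, and*
$$K\ge1+2\left\lceil p^{-(2s+1)}\ln(2\cdot4^sn^3/\delta)\right\rceil .$$
*With probability at least $1-\delta$, we have $[\mathbf G]_0=\mathcal L(G)$, and $\mathbf G$ determines every effect that any tuple extending $G$ determines.*

For fixed $s$, $p$ and $\delta$, this is $O(\log n)$ domains.

## 8 Conclusion

A chain of domains can separate a mechanism from everything except its core. This fact determines which edges, stable mechanisms and causal effects diverse data can reveal. For arid diagrams, suitable domains reveal the entire diagram and all its interventional distributions, without experimental labels or parametric assumptions.

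## A Detailed Related Work

**Graphical notions.** Rooted sets are the vertex sets of the C-trees of Shpitser & Pearl (2006). The iteration of $\Phi_v$ is the recursion in Tian's (2002) identification algorithm. The term *arid* is due to Shpitser et al. (2018), who call the core a reachable closure. The directed edges of $G^+$ are those of their maximal arid projection. The bidirected edges differ: their projection can add edges to an arid graph, whereas the envelope does not. These works start from a known graph. Our contribution is to show that cores give the exact limit of learning an unknown one.

**Identification from several datasets.** Controlled hard interventions can recover a full latent-variable diagram (Kocaoglu et al., 2017). Jaber et al. (2019) identify effects from an observational equivalence class. Teh (2026) treats transport with a partly known common DAG, known discrepancies and no confounding. Confounding can also be detected by assuming that mechanisms change independently (Karlsson & Krijthe, 2023; Mameche et al., 2024), or overcome by parametric assumptions (Kivva et al., 2025). Theorem 6.2 says exactly when some assumption beyond inv-faithfulness is unavoidable.

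## B Proofs

### B.1 Proof for Proposition 3.2

Let $Y,W$ be disjoint and let $A=\mathrm{An}_H(Y\cup W)$. The *reach* of $(Y,W)$ in $H$ is the smallest set $D\supseteq Y$ that contains:

- (R1) every vertex of $A$ with a bidirected edge to $D$;
- (R2) every parent of $D$ outside $W$;
- (R3) every child in $A$ of a vertex of $D\setminus W$.

**Lemma B.1.**

1. *A source $F$ with children $J$ is m-separated from $Y$ given $W$ if and only if the reach misses $J$.*
2. *If the reaches of $(Y,W)$ in $G_i$ and $G_j$ both miss $\Delta_{ij}$, they are equal.*
3. *A reach containing $v$ contains the district of $v$ in $H[\mathrm{An}(v)]$, and hence every $v$-rooted set of $H$.*
4. *Let $Y=\{v\}$, and let $E$ be the district of $v$ in $H[A]$. If $v$ has no child in $A$ and $W\supseteq\mathrm{cl}(E)\setminus\{v\}$, the reach is $E$.*

*Proof.* If a vertex of $D\setminus W$ lies in $\mathrm{cl}(E)$ for a district $E$ of $H[A]$, the rules add $E$ and $\mathrm{cl}(E)\setminus W$. Every vertex they add arises in this way. Thus $D\setminus W$ is the set joined to $Y$ by moral paths avoiding $W$, and $D$ is the union of the districts whose closures meet that set. After $F$ is added, it lies in $\mathrm{cl}(E)$ exactly when $E$ meets $J$. This proves part 1.

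For part 2, call the reaches $D_i,D_j$. By (R3), each vertex of $D_i$ has a directed path to $Y\cup W$ inside $D_i$. By (S2), this path is in $G_j$, so $D_i\subseteq\mathrm{An}_{G_j}(Y\cup W)$. Each rule application that builds $D_i$ uses an edge of $G_i|D_i=G_j|D_i$, and is therefore valid in $G_j$. Hence $D_i\subseteq D_j$, and the converse is symmetric.

Parts 3 and 4 follow directly from the rules. □

The CI part of the proposition is the usual Markov property. For an entailed invariance, let $D$ be the common reach. In either domain, $P(A)=Q[D]\,Q[A\setminus D]$ by (R1). The first factor involves only $D\cup W$, by (R2). The second involves no variable of $D\setminus W$, by (R3). So $P(Y\mid W)$ is obtained by normalizing $\sum_{D\setminus(Y\cup W)}Q[D]$, which is the same in both domains.

For faithfulness, we use the fact that almost all parameters of a discrete DAG model are faithful (Meek, 1995). This handles the CIs. Suppose an invariance is not entailed, say because separation fails in $G_i$. Apply Meek's theorem to the latent DAG of domain $i$ with a binary $F$ added. It gives two settings of the tables of $\Delta_{ij}$, with all other parameters equal, for which $P^i(Y\mid W)$ differs. These tables do not occur in $P^j$. After clearing denominators, the invariance is thus a nontrivial polynomial condition. There are finitely many such conditions. □

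### B.2 Proof for Theorem 4.3

**Lemma B.2.**

1. *If $w\in B(v)$, then $B(w)\subseteq B(v)$.*
2. *If $u\in T(v)$ and $B(u)\cup B(v)$ is connected, then $u\in B(v)$.*
3. *If $C\supseteq B(v)$, then $\Phi_v^t(C)=B(v)$ for $t\ge n$.*
4. *$G$ and $G^+$ belong to $\mathcal L(G)$.*

*Proof.* In parts 1 and 2, the union of the two cores is $v$-rooted. For part 3, $\Phi_v$ is monotone, satisfies $\Phi_v(C)\subseteq C$, and has exactly the $v$-rooted sets as fixed points.

For part 4, a bidirected path from $u$ to $v$ inside $B(u)\cup B(v)$ is inducing. This gives (L3) for $G$, and also (L2) when $u\in B(v)$. If $u\in T(v)\setminus B(v)$, use a path $u\to w\leftrightarrow\cdots\leftrightarrow v$ whose vertices after $u$ lie in $B(v)$. In $G^+$, single edges suffice. □

The next lemma replaces $G$ by a member of its limit class inside an arbitrary surrounding graph.

**Lemma B.3.** *Let $S$ be a union of cores, and let $H$ be an ADMG with $H|S=G|S$. Put $\beta(v)=B(v)$ for $v\in S$ and $\beta(v)=\{v\}$ otherwise. Given $G'\in\mathcal L(G)$, define $H'$ as follows:*

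- *$H'|S=G'|S$;*
- *vertices outside $S$ keep their parents from $H$;*
- *if $u,v$ are not both in $S$, then $u\leftrightarrow v$ exactly when $H$ has a bidirected edge between $\beta(u)$ and $\beta(v)$.*

*Let $J\subseteq V$ be such that $\beta(v)\cap J\neq\emptyset$ implies $v\in J$. Then $H'$ is acyclic. After a source $F$ with children $J$ is added to both graphs, $H$ and $H'$ have the same m-separations.*

*Proof.* Add $F$ to both graphs, with $\beta(F)=\{F\}$. Each $\beta(v)$ is $v$-rooted in $H$. Write $u\approx v$ if $\beta(u)\cup\beta(v)$ is connected in $H$. Every edge $u\leftrightarrow v$ of $H'$ has $u\approx v$. Every edge $u\to v$ of $H'$ has $u\in\mathrm{cl}_H(\beta(v))\setminus\{v\}$, so $u$ is a proper ancestor of $v$ in $H$. Hence $H'$ is acyclic.

We first prove two claims.

(a) *If $u\in\mathrm{cl}_H(\beta(v))\setminus\{v\}$, then $H'$ has a path $u,w_1,\dots,w_r=v$ inside $\mathrm{An}_{H'}(\{u,v\})$ whose first edge points into $w_1$ and whose other edges are bidirected. If $u\notin\beta(v)$, then $u\in\mathrm{An}_{H'}(v)$.*

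If $v\notin S$, use the edge $u\to v$. If $u=F$, this edge exists by the hypothesis on $J$. Otherwise take the inducing path in (L2). It has the required form because $v$ has no child in $G'|B(v)$. If $u\notin B(v)$, no edge of that graph points into $u$. The path then begins with $u\to w_1$, and $w_1$ must be an ancestor of $v$.

(b) *If $u\approx v$, $u\notin\beta(v)$ and $v\notin\beta(u)$, then $H'$ has a bidirected path from $u$ to $v$ inside $\mathrm{An}_{H'}(\{u,v\})$.*

If $u,v$ are not both in $S$, the edge $u\leftrightarrow v$ is present. Otherwise Lemma B.2(2) gives $u\notin T(v)$ and $v\notin T(u)$. By Lemma B.2(1) and acyclicity, neither has a child in $G'|(B(u)\cup B(v))$. So the inducing path in (L3) is bidirected.

Now fix a separation statement and let $U$ be the set of vertices it mentions. Put $A=\mathrm{An}_H(U)$ and $A'=\mathrm{An}_{H'}(U)\subseteq A$. By the first paragraph, the closure of each district of $H'[A']$ lies in the closure of a district of $H[A]$.

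Let $M$ consist of the $v\in A'$ that lie in $\beta(v')$ for no other $v'\in A'$. By Lemma B.2(1) and acyclicity, $\bigcup_{v\in M}\beta(v)$ contains $A'$. By (a), each $H$-parent of such a $\beta(v)$ lies in $\beta(v)$ or in $A'$. The union is therefore closed under $H$-parents, and equals $A$. Consequently each district $D$ of $H[A]$ is the union of the sets $\beta(v)$ with $v\in M\cap D$.

Any two vertices of $M\cap D$ are thus joined by a sequence of $\approx$-steps within $M\cap D$. By (b), they all lie in one district $D'$ of $H'[A']$. By (a),
$$\mathrm{cl}_H(D)\cap A'\subseteq\mathrm{cl}_{H'}(D').$$
So the moral graph of $H'[A']$ is the subgraph induced on $A'$ by the moral graph of $H[A]$.

Finally, let $w\in A\setminus A'$ lie in $\mathrm{cl}_H(D)$. Then $w\in\mathrm{cl}_H(\beta(v))$ for some $v\in M\cap D$, and (a) forces $w\in\beta(v)\subseteq D$. Thus $w$ lies in the closure of only one district, and its moral neighbors are pairwise adjacent. Since $w\notin U$, it lies on no shortest connecting path. The statement therefore holds in both graphs or in neither. □

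*Proof of part 1.* Let $\mathbf G$ extend $G$ and let $G'\in\mathcal L(G)$. Define
$$S_i=\{v:B(v)\cap\Delta_{0i}=\emptyset\},\qquad \Delta'_{ij}=\Delta_{ij}\cup(S_i\,\triangle\,S_j).$$
Each $S_i$ is a union of cores, and $G_i|S_i=G|S_i$. Apply Lemma B.3 to $(G_i,S_i)$, obtaining $\beta_i$ and $G'_i$. Since $S_0=V$, we have $G'_0=G'$.

The sets $\Delta'_{ij}$ satisfy (S1), because an intersection of equivalence relations is an equivalence relation. Suppose $v\notin\Delta'_{ij}$. Then $v$ lies in both of $S_i,S_j$ or in neither. In either case $\beta_i(v)=\beta_j(v)$, and this set misses $\Delta'_{ij}$. This gives (S2) for the graphs $G'_i$. It also shows that $J=\Delta'_{ij}$ satisfies the hypothesis of Lemma B.3 in both domains.

We next show that replacing $\Delta$ by $\Delta'$ in the original tuple loses no invariance. Let $D$ be the common reach of an invariance entailed between $i$ and $j$. If $v\in D\cap S_i$, then $B(v)\subseteq D$ by Lemma B.1(3). So $B(v)$ misses $\Delta_{ij}$, and $v\in S_j$. By symmetry, $D$ misses $\Delta'_{ij}$. Enlarging $\Delta$ also creates no invariance.

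Finally, replacing each $G_i$ by $G'_i$ changes no statement, by Lemma B.3 with $J=\emptyset$ and $J=\Delta'_{ij}$. Hence $G'\in[\mathbf G]_0$.

*Proof of part 2.* Richness involves $O(n^4)$ sets $C$. For each, add two domains with graph $G|C$, retaining the mechanisms of $C$ and giving every other vertex a new mechanism used nowhere else. The resulting tuple is rich. Theorem 5.2 applies, and its proof does not use part 2.

*Proof of part 3.* If $G$ is arid, then $G^+=G$ and no pair carries two edges. In $G|\{v\}$ or $G|\{u,v\}$, an inducing path between $u$ and $v$ must be a single edge. So (L2) and (L3) force every edge of $G$.

If $u\in B(v)\setminus\{v\}$, then $G^+$ has both $u\to v$ and $u\leftrightarrow v$. Deleting $u\to v$ preserves (L2), since $u\leftrightarrow v$ lies inside $B(v)$. Every other condition is met by its own edge. Thus $\mathcal L(G)$ has at least two members. □

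### B.3 Proof for Theorem 5.2

By inv-faithfulness, the tests agree with the statements entailed by any equivalent tuple $\mathbf G'$. Write $G'=G'_0$.

**Lemma B.4.** *If $(u,v)$ is clean in $j$, then in $G'_j$ the vertex $v$ neither lies in $\mathrm{An}(u)$ nor has a bidirected edge to it.*

*Proof.* Take $k,Z$ from Phase II. The independence condition gives $\mathrm{An}(u)\cap Z=\{u\}$. The set $\mathrm{An}(u)$ meets $\Delta'_{jk}$. Otherwise it would also be the ancestor set of $u$ in $G'_k$, and the marginal of $u$ would be invariant.

If the conclusion fails, the reach of $(v,Z)$ in $G'_j$ meets $\mathrm{An}(u)$. It then contains $u$ by (R3), and all of $\mathrm{An}(u)$ by (R2). So it meets $\Delta'_{jk}$, contradicting the invariance. □

*Soundness.* An edge $u\to v$ of $G'$ is present in every domain of $N_v$, so Rule 1 does not delete it. Suppose Rule 2 applies to an edge $u\leftrightarrow v$ of $G'$. The edge is in $G'_i$, so the reach of $(v,W)$ there contains $u$ and $v$. Neither is then in $\Delta'_{ij}$. By (S2) the edge is in $G'_j$, contradicting Lemma B.4.

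Now let $\mathbf G$ be rich. If a domain exposes $(C,Z)$, then $C\cup Z$ is closed under parents there. Separations and reaches within $C\cup Z$ can therefore be computed in $G|C$.

*Step 1: if $C_0$ is a covered union of cores and $v\in C_0$, every domain exposing $C_0$ is in $N_v$.*

Suppose $i$ exposes some $C\ni v$ and $j$ exposes $C'=\Phi_v(C)$. Put $W=\mathrm{cl}_G(C')\setminus\{v\}$. In both $G|C$ and $G|C'$, the vertex $v$ has no child among the ancestors of $W\cup\{v\}$, and its district there is $C'$. By Lemma B.1(4), both reaches equal $C'$, which misses $\Delta_{ij}$. So $i,j$ are $v$-linked.

By Lemma B.2(3), this links every domain exposing $C_0$, through a chain, to one exposing $B(v)$. The same holds for domain 0, which exposes $V$. Any two domains exposing $B(v)$ are linked, because $\Phi_v(B(v))=B(v)$.

*Step 2: if $j,k$ expose $(C,Z)$ and $Z\subseteq\Delta_{jk}$, every $(u,v)\in Z\times C$ is clean in $j$.*

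The reach of $(v,Z)$ lies in $C$, which gives the invariance. The marginal of $u\in\Delta_{jk}$ differs by faithfulness. The members of $Z$ are unconfounded sources, and so are independent.

*Step 3: $\widehat G=G^+$.*

If $u\notin T(v)$, take a domain exposing $(B(v),Z)$ with $u\in Z$. It lies in $N_v$, and $u,v$ are independent there. Rule 1 deletes $u\to v$.

Suppose $B(u)\cup B(v)$ is not connected. Name the vertices so that $u$ is not a descendant of $v$ in $G$. Let $i$ expose $B(u)\cup B(v)$, so that $i\in N_u\cap N_v$. Let $j$ expose $(B(v),Z)$ with $u\in Z$, as in Step 2. For $W=(T(v)\cup\{u\})\setminus\{v\}$, Lemma B.1(4) gives the reach $B(v)$ in both domains. Rule 2 deletes $u\leftrightarrow v$.

Hence $\widehat G\subseteq G^+$. Equality follows from soundness, since $G^+\in[\mathbf G]_0$ by Theorem 4.3(1). In particular, $G'$ satisfies (L1).

*Step 4: $G'$ satisfies (L2) and (L3).*

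Let $C=B(v)$ for an edge $u\to v$ of $G^+$, and $C=B(u)\cup B(v)$ for an edge $u\leftrightarrow v$. Put $Z=\mathrm{pa}_G(C)\setminus C$, and choose $j$ as in Step 2. By Lemma B.2(4), $G_j$ has an inducing path between $u$ and $v$. By equivalence, $G'_j$ has one too. Call it $\pi$.

Step 1 gives $G'_j|C=G'|C$. By (L1) and Lemma B.2(1), the parents of $C$ in this graph lie in $C\cup Z$. Let $U=\mathrm{An}_{G'_j}(Z)$. By Lemma B.4, $U$ is disjoint from $C$, and every edge between them is directed from $U$ into $C$.

The path $\pi$ lies in $C\cup U$, which is closed under parents. Its last vertex in $U$, if there is one, is not a collider and so must be $u$. Hence $\pi$ lies in $G'|C$. The directed paths from its colliders to its endpoints start in $C$ and cannot enter $U$. So $\pi$ is inducing in $G'|C$.

Thus $[\mathbf G]_0\subseteq\mathcal L(G)$. Theorem 4.3(1) gives the converse. □

### B.4 Proof for Corollary 5.3

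In part 1, necessity follows from Theorem 4.3. For sufficiency, give each vertex two new parentless, unconfounded mechanisms. For each original domain, add all $3^n$ domains in which every vertex uses its mechanism from that domain or one of the two new ones. All resulting graphs are subgraphs of arid graphs, and hence arid. The enlarged tuple is rich relative to each of its domains.

For part 2, suppose the core of $v$ in $G_i$ meets $\Delta_{ij}$. In any enlargement, the construction in B.2, with $i$ in the role of 0, gives an equivalent tuple with $v\in\Delta'_{ij}$. The case of $G_j$ is symmetric.

If both cores miss $\Delta_{ij}$, each is $v$-rooted in the other graph, so they coincide. Add domains exposing the iterates of $\Phi_v$ from $V$, relative to $i$ and to $j$. As in Step 1, both $i$ and $j$ are then joined by $v$-links to a domain exposing the common core. □

### B.5 Proof for Theorem 6.2

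*Part 1.* For $v\in A$, the core $B(v)$ avoids $X$. It therefore lies in $A$, and within one district of $G[A]$. So each such district $D$ is a union of cores.

Consider any inv-faithful model with the given distributions. Its tuple is equivalent to $\mathbf G$, so its domain-0 graph lies in $G^+$. In $G^+$, all parents of $A$ lie in $A\cup X$, and no bidirected edge joins two districts of $G[A]$. In this model, therefore,
$$P^0(A\mid do(X))=\prod_DQ[D].$$

Put $Z=\mathrm{pa}_G(D)\setminus D$, and let $i_D$ expose $(D,Z)$ as in Step 2 of B.3. By Step 1, $D$ has its domain-0 mechanisms there, and their observed arguments lie in $D\cup Z$. By Lemma B.4, $Z$ is a function of latents that no mechanism of $D$ reads. Hence $P^{i_D}(D,Z)=Q[D]\,P^{i_D}(Z)$. This proves the formula in every such model.

*Part 2.* Choose $v\in A$ and $x\in B(v)\cap X$. Start with an inv-faithful binary model of any tuple extending $G$, and define $S_i$ as in B.2. Write $f_x,f_v$ for the domain-0 mechanisms. For $c\in\{0,1\}$, define a model $M_c$ by giving $v$ the following mechanism in every domain with $v\in S_i$:
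$$v:=\begin{cases}f_v(\text{arguments of }f_v)&\text{if }x=f_x(\text{arguments of }f_x),\\ c&\text{otherwise.}\end{cases}$$
The arguments include the latent ones. In these domains $x$ uses $f_x$, so the first case always occurs. Both models reproduce the original distributions.

They are also inv-faithful. The new edges into $v$ come from $x$, its parents, and its bidirected neighbors. Since $x\in B(v)$, each new graph lies between $G_i$ and the graph $G'_i$ constructed in B.2 for $G'=G^+$. Each new shift set lies between $\Delta_{ij}$ and $\Delta'_{ij}$. Adding edges or enlarging shift sets can only remove entailed statements, and the two extremes entail the same statements.

Now intervene in domain 0, setting all of $X$ to 1. Let $E$ be the event that $f_x$ returns 0 on its arguments. These arguments are not descendants of $v$, so setting $v$ does not affect $E$. Choose a directed path from $v$ to some $y\in Y$ that avoids $X$. The models agree outside $E$, so their probabilities of $y=1$ differ by
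$$P\big(E,\,y=1\mid do(X=1,v=1)\big)-P\big(E,\,y=1\mid do(X=1,v=0)\big),$$
computed in the original model. This is a polynomial in its parameters. It equals $1/2$ when $f_x$ is a fair coin and each vertex after $v$ on the path copies its predecessor. It is therefore nonzero almost everywhere. □

### B.6 Proof for Theorem 7.1

*Upper bound.* For arid $G$, richness involves only the $O(n^2)$ sets $\Phi_v^t(V)$ and sets of size at most two. Use two domains for each, as in B.2.

*Construction for the lower bound.* We build a graph in which certain mechanisms must change in sequence, as in reversible pebbling (Bennett, 1989), and different sinks need disjoint sets of intermediate domains.

Fix $q\ge2$ and $h\ge1$. Take a vertex $g$ and, for each $k\in[q]$, vertices $a_{k,0},\dots,a_{k,h}$ and $b_{k,1},\dots,b_{k,h}$. Write $b_{k,0}=b_{k,h+1}=g$, and add
$$a_{k,l}\to b_{k,l},\qquad a_{k,l}\leftrightarrow b_{k,l+1}\qquad(0\le l\le h).$$
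For each nonempty proper subset $R\subset[q]$, add a sink $y_R$ whose parents are $g$ and all the $b$'s. Add $y_R\leftrightarrow a_{k,l}$ for $1\le l\le h$ if $k\in R$, and for $0\le l\le h-1$ if $k\notin R$.

*The graph is arid.* A vertex other than a $y_R$ has no bidirected edge to any of its ancestors, so its core is trivial. Let $C$ be $y_R$-rooted. It contains no other sink. If $C$ contains $g$ or a $b$, connectivity requires writing that vertex as $b_{k,l+1}$ with $a_{k,l}\in C$ and $a_{k,l}\leftrightarrow y_R$. The only child $b_{k,l}$ of $a_{k,l}$ must then lie in $C$.

For $k\notin R$, this descent leads to $g$. From $g$ it leads to $b_{k,h}$ for some $k\in R$. For $k\in R$ it leads to $b_{k,1}$, where it cannot continue. So $C$ contains neither $g$ nor a $b$, and hence no $a$.

*Levels.* Consider any tuple with $[\mathbf G]_0=\{G\}$. Call a vertex *unchanged* in domain $i$ if it is outside $\Delta_{0i}$. Let rung $(k,l)$ be $\{a_{k,l-1},b_{k,l}\}$ for $1\le l\le h$, and let rung $(k,h+1)$ be $\{a_{k,h}\}$. Let $\lambda_k(i)$ be the largest $l$ such that rung $(k,l)$ meets $\Delta_{0i}$, or 0 if there is none.

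Fix $R$. Put $y=y_R$ and $\mu(i)=\min_{k\in R}\lambda_k(i)$. Call two domains *tied* if $y$ lies in the reach of an invariance entailed between them. Let $N$ be the set of domains joined to 0 by ties. The vertex $y$ is unchanged throughout $N$. Call $i\in N$ *early* if $g$ is unchanged, $\lambda_k(i)=0$ for all $k\notin R$, and $\mu(i)<h$. Domain 0 is early.

*Claim. If $i$ is early and $j$ is tied to $i$, then $g$ is unchanged in $j$, $\lambda_k(j)=0$ for $k\notin R$, and $\mu(j)\le\mu(i)+1$.*

Let $E$ be the district of $y$ among its ancestors in $G_i$. It misses $\Delta_{ij}$ by Lemma B.1. By (S2), rung $(k,l+1)$ lies in $E$ whenever that rung and $b_{k,l}$ are unchanged in $i$ and $a_{k,l}\leftrightarrow y$ is in $G$.

For $k\in R$, this puts all rungs above $\lambda_k(i)+1$ in $E$. Hence $\lambda_k(j)\le\lambda_k(i)+1$. Taking $k$ with $\lambda_k(i)<h$ gives an unchanged $a_{k,h}\in E$, and so $g\in E$.

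For $k\notin R$, it puts rungs $1,\dots,h$ in $E$. Also $a_{k,h}\in E$, because it is an ancestor of $y$ with a bidirected edge to $g$. This proves the claim.

*Some domain of $N$ is not early.* Suppose otherwise, and take $a=a_{k,0}$ with $k\notin R$. Every domain of $N$ contains $a\to g\to y$ and $a\leftrightarrow y$. In these domains, add $a\to y$ and give $y$ one new common mechanism.

This is a valid tuple. The added edge changes no ancestor set, and no district or district closure within one. So it changes no m-separation and no reach. The only change to a shift set is the addition of $y$ when exactly one of the two domains is in $N$. Such domains are not tied, so no invariance is lost. The new tuple is equivalent and has an extra edge in domain 0, a contradiction.

*Counting.* Follow a path of ties from 0 to its first non-early domain. By the claim, $\lambda_k=0$ along this path for all $k\notin R$, and $\mu$ takes every value $1,\dots,h$. So for each $\ell\in[h]$ some domain satisfies
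$$\{k:\lambda_k>0\}=R,\qquad\min_{k\in R}\lambda_k=\ell .$$
The numbers $\lambda_k$ are defined without reference to $R$. Different pairs $(R,\ell)$ therefore give different domains, and $K\ge(2^q-2)h$.

Take $h=\lfloor2^q/q\rfloor$. Then $n=2^q-1+q(2h+1)=\Theta(2^q)$, and $K=\Omega(n^2/\log n)$. Adding isolated vertices gives the bound for all large $n$. □

### B.7 Proof for Proposition 7.2

Consider the pairs $(C,Z)$ in which $C$ lies in a union of two districts of $G$ and $Z=(\mathrm{pa}(C)\cup\{u\})\setminus C$ for some $u$. There are at most $4^sn^3$ of them, and each has $|C\cup Z|\le2s+1$. A random domain keeps $C$ and resets $Z$ with probability at least $p^{2s+1}$.

Take two disjoint groups of $m=\lfloor(K-1)/2\rfloor$ domains. Some pair fails to occur in some group with probability at most $2\cdot4^sn^3\exp(-mp^{2s+1})\le\delta$. Otherwise the tuple covers every subset of a union of two districts. It also covers $V$, since domain 0 exposes $V$ and each $\Phi_v(V)$ lies in a district. Apply Theorems 5.2 and 6.2. □

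## C Further Discussion

### C.1 Comparison with the Enlarged Shift Set

Anonymous (2027) attaches $F$ to a set $I\supseteq\Delta_{ij}$ that also contains the unchanged variables having no invariant conditional. We use $\Delta_{ij}$ because reversed edges can make the enlargement lose an invariance that always holds. For example, take $a\leftrightarrow x\leftrightarrow y$, $r\to x$ and $s\to a$. Add $a\to r$ in one domain and $x\to s$ in the other, changing only $r$ and $s$. By Lemma B.1, no invariant conditional of $x$ is entailed, but $P(y\mid a,x,r,s)$ is invariant. An edge $F\to x$ would remove this statement.

The characterizations do not depend on this choice. Faithfulness with $I$ implies faithfulness with $\Delta$, so the identification results carry over.

The two conventions also agree on our explicit rich tuples, which have a common causal order. Let $d$ lie in the reach $D$ of an invariance, and let $E$ be its district among the vertices of $D$ no later than $d$. Lemma B.1(4) shows that $d$ is invariant given $\mathrm{cl}(E)\setminus\{d\}$. So $D$ misses $I$.

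For the converses, suppose a model is faithful with $I$. A vertex outside $I$ has an invariance whose reach misses $I$. By Lemma B.1(3), $J=I$ satisfies the hypothesis of Lemma B.3. The alternative tuples and models thus preserve the separations of that convention too.

### C.2 Comparison with Known Shift Sets

Suppose the sets $\Delta_{ij}$ are disclosed and $G$ is arid. For each $v$, use two domains: $G|\{v\}$ and $G|C_v$, where $C_v$ omits exactly the bidirected neighbors of $v$. Give all replaced vertices new mechanisms.

The first domain excludes every false parent of $v$. For a non-descendant $u\in C_v$, the conditional of $v$ given $\mathrm{pa}(v)\cup\{u\}$ is invariant between the two domains. Since $u$ is known to change, (R1) excludes $u\leftrightarrow v$. Hence $2n+1$ domains exclude all non-edges.

## D Limitations and Future Work

**Limitations:** The results assume exact tests. They describe the best that diverse data can achieve, and Algorithm 1 is not claimed to be complete for every fixed tuple. Theorem 4.3 and the lower bound concern CIs and pairwise invariances, whereas Theorem 6.2 allows any use of the distributions. Going beyond do-calculus relies on a feature of the framework: inv-faithfulness rules out a change in the dependence between noise terms that leaves an invariant conditional for each affected variable.

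**Future Work:** The logarithmic gap in Theorem 7.1 remains open. It would also be useful to know how many domains are saved by assuming faithfulness to nested Markov constraints, and how testing errors accumulate along chains of domains.
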